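# How Far Can the Server Alone Accelerate Locally Private Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedEXP speeds up locally private federated learning by changing only the server, which extracts one extra statistic from the clients' noisy updates. We determine how much any such change can gain, for the Gaussian mechanism and regression with a shared minimizer. Let $M$ clients hold $k$ equations each in dimension $d$. Let $C$ be the clipping threshold, $\sigma$ the noise scale, $T$ the number of rounds, and $\rho=TC^2/\sigma^2$. Once $M$ exceeds an explicit threshold, the minimax squared error is $\Theta(\sigma^2d^3/(k^2MT\Gamma))$. The gain $\Gamma$ is $1$ for servers that use only the statistics of DP-FedEXP. It is $1+\min\{\rho^2/(k^2d),\rho/k^2,d/k\}$ for servers that use all messages, and $1+\min\{\rho,d\}/k$ for servers that may also send different models to different clients. Thus averaging is optimal at a constant total privacy budget. At a constant budget per round, the server alone can beat it by a factor of up to $d/k$.

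## 1. Introduction

In federated learning (FL), clients train a common model by sending updates to a server (McMahan et al., 2017). If the server is not trusted, each client can obtain local differential privacy (LDP) by clipping its update and adding Gaussian noise. The noise slows training. The server is the cheapest place to compensate, since changes there need no new client code and no extra privacy budget.

Takakura, Liew and Hasegawa (2025) take this route with DP-FedEXP, a private version of the extrapolation rule of Jhunjhunwala et al. (2023). For the Gaussian mechanism, their bound on the squared gradient norm has a privacy error of order $\sigma^2(d/M+\sqrt{d/M})$. Most server optimizers use only the averaged update (Reddi et al., 2021; Nair et al., 2026). DP-FedEXP also looks inside the individual updates, from which it keeps their mean squared norm. The server receives far more than this, which raises a question:

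*If the clients run DP-FedAvg unchanged, how small can the server make the privacy error?*

We answer it up to numerical constants, on an isotropic version of the regression benchmark used to evaluate DP-FedEXP. For $k=1$ and $\sigma=\Theta(C)$, the optimal squared gradient norm is $\sigma^2/M$ times the following.

| Server | $T\le\sqrt d$ | $\sqrt d\le T\le d$ | $T\ge d$ |
|---|---|---|---|
| Uses the statistics of DP-FedEXP | $d/T$ | $d/T$ | $d/T$ |
| Uses all messages | $d/T$ | $d^2/T^3$ | $1/T$ |
| Also sends individual models | $d/T^2$ | $d/T^2$ | $1/T$ |

We make two contributions.

- We construct two servers that improve polynomially on every method based on the statistics of DP-FedEXP. One links a client's messages across rounds. The other sends a client's noisy update back to it, so that ordinary local training amplifies the signal.
- We prove matching lower bounds against all adaptive servers of each type. They also hold for the best iterate, the criterion used by Takakura et al.

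### 1.1 Other Related Work

**Lower Bounds under Privacy.** Barnes et al. (2020), Barnes and Özgür (2021) and Auddy et al. (2026) bound how much Fisher information survives a privacy or information constraint. They start from a regular model for the raw data, which noiseless regression is not. A bound in terms of the privacy budget also cannot separate our three types of server, whose budgets are equal. Our use of the entropy inequality follows Barnes and Özgür.

**Server-Side Denoising.** Balle and Wang (2018) denoise the Gaussian mechanism by shrinkage. Jhunjhunwala et al. (2021) use a client's past messages to improve sparsified mean estimation. Returning a noisy output to its sender goes back to feedback coding (Schalkwijk and Kailath, 1966), and Pasquini et al. (2022) send inconsistent models as an attack. We know of no earlier minimax rates for such operations with unchanged private clients.

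**Latent Variables in Gaussian Noise.** Balanov et al. (2026) relate the Fisher information of Gaussian latent-variable models to moments as the signal-to-noise ratio tends to zero. We need a bound that is uniform in this ratio and in the dimension, and that allows adaptive queries.

## 2. Problem Settings and Preliminaries

This section fixes the clients and defines the three types of server. The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants only.

### 2.1 Federated Regression

Client $i$ holds an independent, uniformly random $X_i\in\mathbb R^{k\times d}$ with orthonormal rows, and the labels $X_i\theta$. With the projection $P_i=X_i^\top X_i$, its loss is $f_i(w)=\frac12\|P_i(w-\theta)\|^2$. The objective is $F=\frac1M\sum_if_i$. For $k=1$, this is the synthetic problem of Takakura et al. with centered, normalized features.

Starting from $w$, $\tau$ gradient steps of size $\eta_l\in(0,1]$ give the update $\lambda P_i(\theta-w)$, where $\lambda=1-(1-\eta_l)^\tau$. We rescale $w$ and $\theta$ so that $\lambda=1$.

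### 2.2 DP-FedAvg Clients

Let $\operatorname{clip}$ be the projection onto the ball of radius $C$, and put $m(P,v)=\operatorname{clip}(Pv)$. In round $t$, client $i$ receives $w_{i,t}$ and returns

$$c_{i,t}=m(P_i,\theta-w_{i,t})+\sigma\xi_{i,t},\tag{1}$$

where the $\xi_{i,t}\sim\mathcal N(0,I)$ are independent. We write $\rho=TC^2/\sigma^2$. We take $\|\theta\|\le C$, which isolates the privacy error from the initialization error.

### 2.3 DP-FedEXP and Other Servers

DP-FedEXP moves along $\bar c_t=\frac1M\sum_ic_{i,t}$ with step size

$$\max\Big\{1,\ \frac{\frac1M\sum_i\|c_{i,t}\|^2-d\sigma^2}{\|\bar c_t\|^2}\Big\}.$$

We allow arbitrary randomized, adaptive servers of three types.

- An **aggregating** server sends one model $w_t$ to all clients and observes only $\bar c_t$ and $\frac1M\sum_i\|c_{i,t}\|^2$. This covers DP-FedAvg, DP-FedEXP, and any momentum or preconditioning built on these statistics.
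- A **broadcasting** server sends one model to all clients and observes every $c_{i,t}$ with its index $i$.
- A **personalizing** server also chooses each $w_{i,t}$ separately.

Their respective gains will be

$$\Gamma_{\rm agg}=1,\qquad \Gamma_{\rm bc}=1+\min\Big\{\frac{\rho^2}{k^2d},\frac{\rho}{k^2},\frac dk\Big\},\qquad \Gamma_{\rm pers}=1+\frac{\min\{\rho,d\}}k.$$

## 3. Proposed Methods: Linking and Echoing

### 3.1 Averaging

Suppose the server sends $\tilde w$ for $n$ rounds, and $v=\theta-\tilde w$ has norm at most $C$. The average message of client $i$ is

$$u_i=P_iv+\mathcal N(0,\sigma^2I/n).$$

The signal occupies $k$ dimensions and the noise occupies all $d$. Averaging over clients keeps all of this noise. Multiplying by $P_i$ would remove most of it, but the server does not know $P_i$.

### 3.2 Linking

Take $k=1$ and $P_i=x_ix_i^\top$. At a generic distant model, the clipped update is $\pm Cx_i$. Two independent $n$-round averages $a_i,b_i$ at that model satisfy $\mathbb E[a_ib_i^\top\mid P_i]=C^2P_i$.

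Hence $a_i\langle b_i,u_i\rangle/C^2$ has the same mean as $u_i$. At $v=0$ its second moment is $\frac{\sigma^2}n(1+\frac{d\sigma^2}{nC^2})^2$, compared with $\frac{\sigma^2}nd$ for $u_i$. The gain starts at $nC^2/\sigma^2\asymp\sqrt d$, while $a_i$ is still almost orthogonal to $x_i$.

### 3.3 Echoing

A personalizing server can have the client apply $P_i$. On receiving $\tilde w-\kappa u_i$, the client computes $\operatorname{clip}(P_iv+\kappa P_iu_i)$. This removes the old noise outside its subspace and amplifies the signal by $1+\kappa$ before new noise is added. Clipping limits how large $\kappa$ can be.

> **Algorithm 1.** Set $n=\lfloor T/4\rfloor$ and $r=\min\{C/(48k),\sigma/\sqrt n\}$.
>
> 1. Send $0$ for $n$ rounds. Let $\tilde w$ be $d/k$ times the mean message. Linking and Echoing use only the first $\lfloor M/2\rfloor$ clients in this step, and only the others afterwards.
> 2. Send $\tilde w$ for $n$ rounds, giving the averages $u_i$. **Averaging** outputs $\tilde w+\frac d{kM}\sum_iu_i$ and stops.
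> 3. Form one vector $h_i$ per client.
>    - **Linking.** Set $j=\min\{k,\lceil nC^2/(d\sigma^2)\rceil\}$ and $\Lambda=C\sqrt{d/k}$. For each basis vector $e_l$ with $l\le j$, send $\tilde w-\Lambda e_l$ for two blocks of $\lfloor n/j\rfloor$ rounds. With the block averages $a_{i,l},b_{i,l}$, let $h_i=\sum_la_{i,l}\langle b_{i,l},u_i\rangle$.
>    - **Echoing.** Set $\kappa=\frac C{4\sigma}\sqrt{n/k}$. Send $\tilde w-\kappa u_i$ to client $i$ for $n$ rounds, and let $h_i$ be its average reply.
> 4. Let $\Psi(v)$ be the expectation of $h_i$ when $\theta-\tilde w=v$, and let $\bar h$ be the sample mean of the $h_i$. Output $\tilde w+\hat v$, where $\hat v$ minimizes $\|\Psi(v)-\bar h\|$ over $\|v\|\le r$.

## 4. Theoretical Analysis

We first record the privacy guarantee, and then show that each method is optimal for its type.

### 4.1 Privacy

**Proposition 4.1.** For every server above and every $\alpha>1$, the transcript satisfies $(\alpha,2\alpha\rho)$-Rényi DP for each client.

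Indeed, (1) is a Gaussian mechanism of sensitivity $2C$ whichever model was sent, and Rényi DP composes adaptively (Mironov, 2017). The guarantee is the same as that of DP-FedEXP, per round and in total.

### 4.2 Utility

**Assumption 4.2 (Many clients).** We have $1\le k\le d/6$, $T\ge4$, $C^2\le d\sigma^2$, and, for a sufficiently large numerical constant $K_0$,

$$M\ge K_0\big[d^3(1+1/\rho)+d^2T(\rho+\log M)\big].$$

Define $\mathcal E(\Gamma)=\dfrac{\sigma^2d^3}{k^2MT\,\Gamma}$.

**Theorem 4.3 (Upper bounds).** Under Assumption 4.2, for every $\|\theta\|\le C$, the output $\hat w$ of Algorithm 1 satisfies $\|\hat w-\theta\|^2\lesssim\mathcal E(\Gamma)$ with probability at least $3/4$. Here $\Gamma$ is $\Gamma_{\rm agg}$ for Averaging, $\Gamma_{\rm pers}$ for Echoing, and $\Gamma_{\rm bc}$ for whichever of Averaging and Linking has the better bound.

**Theorem 4.4 (Lower bounds).** Under Assumption 4.2, take any server of one of the three types, and let $\Gamma$ be the gain of that type. Let the server output a list of at most $e^d$ models. Then there is a $\theta$ with $\|\theta\|\le C$ such that, with probability at least $1/4$, every listed model $w$ satisfies $\|w-\theta\|^2\gtrsim\mathcal E(\Gamma)$.

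The proofs are in Appendices B and C. The delicate case is the broadcasting lower bound. Echoing shows that adapting the queries to one client can break this bound, so we must show that common queries cannot be adapted to most clients at once. We do so by splitting the privacy noise in two, which bounds the information about $\theta$ by the accuracy with which $P_i$ can be reconstructed.

**Comparison with DP-FedEXP.** For $\tau=1$, the same messages (1) arise from the Huber loss whose gradient is $P_i(w-\theta)$ clipped at $G=C/\eta_l$. That loss is $1$-smooth and $G$-Lipschitz, so with a small constant $\eta_l$ it meets the hypotheses of Theorem 4.5 of Takakura et al.

By (2) below, $\bar P=\frac1M\sum_iP_i$ has all eigenvalues in $[\frac k{2d},\frac{3k}{2d}]$ with probability at least $1-4d^2/M$. On this event $\|\nabla F(w)\|\asymp\frac kd\|w-\theta\|$ within distance $G$ of $\theta$. Farther away, convexity gives $\|\nabla F(w)\|\ge\frac k{2d}G$. For $T\le e^d$, the optimal squared gradient norm of the best iterate, at constant confidence, is therefore

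$$\Theta\Big(\frac{\sigma^2d}{MT\,\Gamma}\Big).$$

On this problem, better step sizes can improve the privacy error $\sigma^2d/M$ by at most a factor of order $T$. The further factor $\Gamma$ requires statistics that DP-FedEXP discards.

**Comparison of Privacy Regimes.** If $\rho=O(k)$, no server beats Averaging by more than a constant factor. For broadcasting servers this persists up to $\rho\asymp k\sqrt d+k^2$. Large gains thus require a weak cumulative guarantee, as arises when privacy is accounted per round. The synthetic LDP experiment of Takakura et al. has $\rho\approx102$ and $d=100$, although its $M=1000$ is too small for Assumption 4.2.

## 5. Conclusion

We have found the optimal privacy error for three types of server facing unchanged DP-FedAvg clients. The mean squared norm used by DP-FedEXP does not improve the minimax rate. Linking and echoing do, and neither can be improved within its type by more than a constant.

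The results concern the Gaussian mechanism with a fixed clipping threshold. Shrinking the threshold changes the clients, and is known to give much faster rates under interpolation in the central model (Asi et al., 2022). Our estimators use the feature distribution, and we have not optimized the required number of clients.

## A. Auxiliary Results

In the appendices we rescale so that $\sigma=1$ and $\rho=TC^2$. Since $\mathbb EP_i=\frac kdI$ and $\|P_i\|_F^2=k$,

$$\mathbb E\|P_ix\|^2=\tfrac kd\|x\|^2,\qquad \mathbb E\|\bar P-\tfrac kdI\|_F^2\le k/M.\tag{2}$$

For $g\sim\mathcal N(0,I)$ and $0\preceq H\preceq I/4$,

$$\mathbb Ee^{g^\top Hg}=\det(I-2H)^{-1/2}\le e^{2\operatorname{tr}H}.\tag{3}$$

The first lemma is a variant of the van Trees inequality (Gill and Levit, 1995). Let the prior $p_0$ be proportional to $\prod_l\cos^2(\pi\sqrt d\,\theta_l/(2C))$ on $[-C/\sqrt d,C/\sqrt d]^d$. It is supported in $\|\theta\|\le C$, and $\mathbb E\|\nabla\log p_0\|^2=\pi^2d^2/C^2$.

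**Lemma A.1 (Information inequality for lists).** Let $\theta\sim p_0$, and let $Z$ have a positive density $p_\theta(z)$ that is locally Lipschitz in $\theta$. Put $\mathcal J=\mathbb E\|\nabla_\theta\log p_\theta(Z)\|^2$. Suppose $w_1,\dots,w_N$ are functions of $Z$, $N\le e^d$, and $\Pr(\min_l\|w_l-\theta\|^2\le\epsilon)\ge1/2$. Then

$$\epsilon\gtrsim \frac{d^2}{\mathcal J+d^2/C^2}.$$

*Proof.* Fix $z$. Put $s=(d-1)/4$, $\delta_l=\|\theta-w_l\|$, $n_l=(\theta-w_l)/\delta_l$ and $\alpha_l=\delta_l^{-s}/\sum_{l'}\delta_{l'}^{-s}$. The field $V(\theta)=\sum_l\alpha_ln_l$ has norm at most $1$, and

$$\operatorname{div}V=(d-1-s)\sum_l\frac{\alpha_l}{\delta_l}+s\Big\langle V,\sum_l\frac{\alpha_ln_l}{\delta_l}\Big\rangle\ge\frac{d-1}2\sum_l\frac{\alpha_l}{\delta_l}.$$

Hölder's inequality gives

$$\sum_l\frac{\alpha_l}{\delta_l}\ge\Big(\frac1N\sum_l\delta_l^{-s-1}\Big)^{1/(s+1)}\ge \frac{e^{-4}}{\min_l\delta_l}.$$

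The field $V$ is bounded and smooth off finitely many points, and its divergence is locally integrable. We may therefore integrate by parts against the compactly supported Lipschitz function $p_0(\theta)p_\theta(z)$. Integrating also over $z$,

$$\frac{d-1}{2e^4}\cdot\frac1{2\sqrt\epsilon}\le\mathbb E\operatorname{div}V=-\mathbb E\langle V,\nabla_\theta\log(p_0p_\theta)\rangle\le\sqrt{\mathcal J}+\frac{\pi d}C.\qquad\blacksquare$$

**Lemma A.2 (Reconstruction).** Fix $\theta$ and any server, and let the noise in (1) have variance $s$. Let $Z$ be the transcript, $A=\mathbb E[P_i\mid Z]$ and $D_0=1+2\rho/s$. Then

$$(\mathbb E\|A\|_{\rm op}^2)^{1/2}\le\frac{2k+4D_0}d,\qquad \mathbb E\|A\|_F^2\le\frac{4k^2}d+\min\Big\{\frac{16D_0^2}{d^2},\frac{4D_0}d,k\Big\}.$$

*Proof.* Write $m_t(P)=m(P,\theta-w_{i,t})$. The likelihood factorizes over clients, so the posterior of $P_i$ has density proportional to $L(P)=\exp(-\sum_t\|c_{i,t}-m_t(P)\|^2/(2s))$. Let $D\ge0$ be its KL divergence from the uniform law. Let $\mathbb E'$ average over an independent uniform $P'$. Jensen's inequality and $\|m_t\|\le C$ give

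$$\log\frac{L(P_i)}{\mathbb E'L(P')}\le\frac{2\rho}s+\frac1{\sqrt s}\sum_t\langle\xi_{i,t},\,m_t(P_i)-\mathbb E'm_t(P')\rangle.$$

The left side has conditional mean $D$ given $Z$. The last term is a centered martingale of variance at most $4\rho/s$. Hence $\mathbb ED^2\le4\rho^2/s^2+4\rho/s\le D_0^2$.

Realize a uniform $P$ as the projection onto the range of a standard Gaussian $\Xi\in\mathbb R^{d\times k}$. Orthogonal invariance gives $\mathbb E[\Xi\Xi^\top\mid P]=d\,P$. By Jensen's inequality and (3), $\mathbb Ee^{d\langle H,P\rangle}\le e^{2k\operatorname{tr}H}$ whenever $0\preceq H\preceq I/4$. The entropy inequality $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$ now yields

$$d\langle H,A\rangle\le2k\operatorname{tr}H+D.$$

Taking $H=xx^\top/4$ for a top unit eigenvector $x$ of $A$ gives $\|A\|_{\rm op}\le(2k+4D)/d$. Taking $H=A/(4\|A\|_{\rm op})$ and using $\operatorname{tr}A=k$ gives

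$$\|A\|_F^2\le2k^2/d+4D\|A\|_{\rm op}/d.$$

The last term is at most $4D/d$, and also at most $\frac12\|A\|_F^2+8D^2/d^2$. Moreover $\|A\|_F^2\le k$. Taking expectations proves both claims. $\blacksquare$

## B. Proof of Theorem 4.3

Throughout, $n\asymp T$ and $nC^2\asymp\rho$.

**Step 1 of the algorithm.** No clipping occurs at $w=0$. By (2), $v=\theta-\tilde w$ satisfies $\mathbb E\|v\|^2\lesssim\frac{d^2}{k^2M}(\frac{kC^2}d+\frac dn)$. Since $r^{-2}\lesssim(k^2+\rho)/C^2$,

$$\frac{\mathbb E\|v\|^2}{r^2}\lesssim\frac1M\Big(dk+\frac{d\rho}k+\frac{d^3}\rho+\frac{d^3}{k^2}\Big).$$

Assumption 4.2 thus gives $\Pr(\|v\|>r)\le1/8$. By Markov's inequality, it remains to bound $\mathbb E[\|\hat w-\theta\|^2\mathbf 1\{\|v\|\le r\}]$. On this event, step 2 involves no clipping.

**Averaging.** Here $\theta-\hat w$ is $(I-\frac dk\bar P)v$ plus independent noise. By (2), the expectation is at most

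$$\frac{d^2}{k^2}\Big(\frac{kr^2}M+\frac d{Mn}\Big)\lesssim\mathcal E(1).$$

**Step 4 of the algorithm.** For the other two methods, condition on $\tilde w$. The $h_i$ are then i.i.d. with mean $\Psi(v)$. Suppose that $\|\Psi(v)-\Psi(v')\|\ge\gamma\|v-v'\|$ on the ball of radius $r$. Then $\gamma\|\hat v-v\|\le2\|\bar h-\Psi(v)\|$, so

$$\mathbb E\|\hat v-v\|^2\le\frac{8\,\mathbb E\|h_i\|^2}{\gamma^2M}.\tag{4}$$

We bound $\gamma$ and $\mathbb E\|h_i\|^2$ for each method, dropping the index $i$.

**Echoing.** With $\xi\sim\mathcal N(0,I)$ independent of $P$,

$$\Psi(v)=\mathbb E\operatorname{clip}\Big((1+\kappa)Pv+\frac C{4\sqrt k}P\xi\Big).$$

Take the difference of the integrands at $v$ and $v'$. Its inner product with $v-v'$ is nonnegative, because clipping is monotone and preserves the range of $P$.

Given $P$, the event $\|P\xi\|^2\le4k$ has probability at least $3/4$. Since $(1+\kappa)r\le C/2$, neither integrand is clipped on this event, and the inner product equals $(1+\kappa)\|P(v-v')\|^2$. So we can take $\gamma=\frac34(1+\kappa)k/d$. Also $\mathbb E\|h\|^2\le C^2+d/n$. The right side of (4) is therefore

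$$\lesssim\frac{d^2}{MT}\cdot\frac{\rho+d}{k(k+\rho)}\asymp\mathcal E(\Gamma_{\rm pers}).$$

**Linking.** The condition $C^2\le d$ gives $j\le n$, so the blocks are nonempty. Let $q_l(v)=m(P,v+\Lambda e_l)$. Given $P$, the vectors $a_l,b_l,u$ are independent, and $Pq_l=q_l$. Hence

$$\Psi(v)=Q(v)v,\qquad Q(v)=\sum_{l\le j}\mathbb E\,q_l(v)q_l(v)^\top.$$

We first bound $Q(0)$. The variable $Y=\frac dk\|Pe_l\|^2$ has $\mathbb EY=1$ and $\mathbb EY^2=\frac{d(k+2)}{k(d+2)}\le3$. For $q=q_l(0)$,

$$\|q\|^2=C^2\min\{1,Y\},\qquad\langle q,e_l\rangle^2=\tfrac kdY\|q\|^2.$$

From $\min\{1,Y\}\ge\frac23Y-\frac19Y^2$ we get $\mathbb E\|q\|^2\ge C^2/3$. From $Y-\frac14\le Y\min\{1,Y\}\le Y$ we get

$$\tfrac{3k}{4d}C^2\le\mathbb E\langle q,e_l\rangle^2\le \tfrac kd C^2\le \tfrac16C^2.$$

By symmetry, $\mathbb Eqq^\top$ has $e_l$ as an eigenvector and is scalar on $e_l^\perp$. All its eigenvalues are thus at least $C^2/(6d)$, and $Q(0)\succeq\frac{jC^2}{6d}I$.

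Next, $q_l(v)-q_l(v')$ lies in the range of $P$ and has norm at most $\|P(v-v')\|$. For a unit vector $x$,

$$|\langle q_l(v),x\rangle^2-\langle q_l(v'),x\rangle^2|\le2C\|Px\|\,\|P(v-v')\|.$$

By Cauchy–Schwarz and (2), $\|Q(v)-Q(v')\|_{\rm op}\le\frac{2jCk}d\|v-v'\|$. Write

$$\Psi(v)-\Psi(v')=Q(0)(v-v')+(Q(v)-Q(0))(v-v')+(Q(v)-Q(v'))v'.$$

Since $\frac{jC^2}{6d}-\frac{4jCkr}d\ge\frac{jC^2}{12d}$, we can take $\gamma=\frac{jC^2}{12d}$.

For the second moment, $\mathbb E[uu^\top\mid P]\preceq(r^2+1/n)I\preceq\frac2nI$. Each block average has noise variance at most $2j/n$ per coordinate. Therefore

$$\mathbb E\|h\|^2\le\frac2n\mathbb E\Big\|\sum_la_lb_l^\top\Big\|_F^2\le\frac2n\Big[j\Big(C^2+\frac{2dj}n\Big)^2+\sum_{l\ne l'}\mathbb E\langle q_l(v),q_{l'}(v)\rangle^2\Big].$$

For $l\ne l'$ we have $|\langle q_l(v),q_{l'}(v)\rangle|\le\Lambda^2|P_{ll'}|+2Cr$ and $\mathbb EP_{ll'}^2\le\frac k{d(d-1)}$. Each term of the last sum is thus at most $3C^4/k$, and the sum is at most $3jC^4$. The right side of (4) is

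$$\lesssim\frac{d^2}{MT}\cdot\frac{(1+dj/\rho)^2}j.$$

If $nC^2\le d$, then $j=1$ and the last factor is $O(d^2/\rho^2)$. Otherwise $j\asymp\min\{k,\rho/d\}$ and the factor is $O(1/j)$. In both cases it is $O(1/\min\{\rho^2/d^2,\rho/d,k\})$. The better of this bound and $\mathcal E(1)$ is $O(\mathcal E(\Gamma_{\rm bc}))$. $\blacksquare$

## C. Proof of Theorem 4.4

Suppose that, for every $\|\theta\|\le C$, some listed model has squared error at most $\epsilon$ with probability at least $3/4$. Assumption 4.2 gives $d^2/C^2\le MT/d$. By Lemma A.1, it suffices to prove

$$\mathcal J\lesssim MT\,\frac{k^2}d\,\Gamma\tag{5}$$

for an experiment in which the success probability is still at least $1/2$. We include the server's random seed in $Z$ and condition on it when bounding $\mathcal J$.

The map $v\mapsto m(P,v)$ is $1$-Lipschitz. Its Jacobian $B(P,v)$ is $P$ if $\|Pv\|<C$. If $\|Pv\|>C$, it is $\frac C{\|Pv\|}(P-xx^\top)$ with $x=Pv/\|Pv\|$. In both cases

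$$0\preceq B(P,v)\preceq P.\tag{6}$$

### C.1 Aggregating Servers

Reveal all $P_i$ to the server. For $v=\theta-w_t$, put

$$\bar m(v)=\frac1M\sum_im(P_i,v),\qquad \mu(v)=\Big(\sum_i\|m(P_i,v)-\bar m(v)\|^2\Big)^{1/2}.$$

The observation in round $t$ is equivalent to the pair $\bar c_t$ and $\sum_i\|c_{i,t}-\bar c_t\|^2$. Given the past, these are independent. The second is distributed as $(\mu(v)+g)^2+\chi^2_{d(M-1)-1}$, with $g\sim\mathcal N(0,1)$ independent of the $\chi^2$ variable. The server can therefore simulate the round from

$$(\sqrt M\,\bar m(v),\ \mu(v))+\mathcal N(0,I_{d+1}),$$

and we give it this observation instead.

By (6), the Jacobian of $\bar m$ has Frobenius norm at most $\|\bar P\|_F$. Moreover,

$$|\mu(v)-\mu(v')|^2\le\sum_i\|P_i(v-v')\|^2\le M\|\bar P\|_{\rm op}\|v-v'\|^2.$$

The score increments of different rounds are orthogonal. Using (2) and $M\ge d^2$,

$$\mathcal J\le MT\,\mathbb E\big[\|\bar P\|_F^2+\|\bar P\|_{\rm op}\big]\le MT\Big(\frac{k^2}d+\frac kM+\frac kd+\sqrt{\frac kM}\Big)\le\frac{4MTk^2}d.$$

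### C.2 Personalizing Servers

From now on the $P_i$ are hidden, and we bound the Fisher information $\mathcal J(\theta)$ at each fixed $\theta$. With $\varphi$ the standard Gaussian density,

$$p_\theta(z)=\prod_i\int\prod_t\varphi\big(c_{i,t}-m(P,\theta-w_{i,t})\big)\,dP.$$

For each $v$, the set $\{P:\|Pv\|=C\}$ is null. Dominated convergence shows that the score is $\sum_iS_i$, where

$$S_i=\mathbb E[g_i\mid Z],\qquad g_i=\sum_tB_{i,t}\xi_{i,t},\qquad B_{i,t}=B(P_i,\theta-w_{i,t}).$$

Given $Z$, the $P_i$ are independent and $g_i$ is a function of $P_i$. So for $i\ne i'$ we have $\mathbb E\langle S_i,S_{i'}\rangle=\mathbb E\langle g_i,g_{i'}\rangle$. This vanishes because each $B_{i,t}$ is determined before the noise of round $t$ is drawn. Hence

$$\mathcal J(\theta)=\sum_i\mathbb E\|S_i\|^2.\tag{7}$$

Let $A_i=\mathbb E[P_i\mid Z]$. Since $P_ig_i=g_i$,

$$\|S_i\|^2=\mathbb E[\langle P_iS_i,g_i\rangle\mid Z]\le(S_i^\top A_iS_i)^{1/2}\,\mathbb E[\|g_i\|^2\mid Z]^{1/2}.$$

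It follows that $\|S_i\|^2\le\|A_i\|_{\rm op}\,\mathbb E[\|g_i\|^2\mid Z]$.

With fresh standard Gaussians $\xi'_t$, the vector $g_i+\sum_t(P_i-B_{i,t}^2)^{1/2}\xi'_t$ has law $\mathcal N(0,TP_i)$ given $P_i$. Jensen's inequality gives $\mathbb E\|g_i\|^4\le3k^2T^2$. By Cauchy–Schwarz, Lemma A.2 and $\|A_i\|_{\rm op}\le1$,

$$\mathbb E\|S_i\|^2\lesssim kT\min\Big\{1,\frac{k+\rho}d\Big\}\le T\,\frac{k^2}d\,\Gamma_{\rm pers}.$$

Together with (7), this proves (5).

### C.3 Broadcasting Servers

**Step 1: Reduction to finitely many queries.** Set

$$p=\frac1{32M(1+\rho)},\qquad\beta=\frac{e^{-\rho}p^2}{\sqrt d},\qquad R=\frac{4C}{\beta^2}.$$

Modify the server so that it projects each query $w_t$ onto the ball of radius $R$ and rounds it to a fixed $C\beta$-net of that ball. It then treats the replies as answers to $w_t$. The query sequence now lies in a set $\mathcal W$ with

$$\log|\mathcal W|\le Td\log(12/\beta^3)\lesssim Td(\rho+\log M)\le M/d.\tag{8}$$

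We show that the success probability stays at least $1/2$. Call $(i,t)$ bad if $\|w_t\|>R$ and $\|P_ix_t\|<\beta$, where $x_t=w_t/\|w_t\|$.

If $\|w_t\|\le R$, the modification changes the clipped update by at most $C\beta$. Suppose instead that $\|w_t\|>R$ and $(i,t)$ is not bad. For every $R'\ge R$, the vector $P_i(\theta-R'x_t)$ has norm at least $C$, and its clipped value is within $2C^2/(R\beta)=C\beta/2$ of $-CP_ix_t/\|P_ix_t\|$. So, outside bad pairs, the update changes by at most $2C\beta$.

If client $i$ sent pure noise, $x_t$ would be independent of $P_i$. The pair would then be bad with probability at most $\beta\sqrt d$, since a coordinate of a uniform unit vector has density at most $\sqrt d/2$. The likelihood ratio of the original experiment to this one is

$$\exp\sum_t\big(\langle c_{i,t},m_{i,t}\rangle-\tfrac12\|m_{i,t}\|^2\big),\qquad m_{i,t}=m(P_i,\theta-w_t).$$

Its second moment is at most $e^\rho$. By Cauchy–Schwarz, the pair is bad in the original experiment with probability at most $(e^\rho\beta\sqrt d)^{1/2}=p$.

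By the chain rule, the KL divergence of the original experiment from the modified one is at most $\frac12MT\cdot4C^2(\beta^2+p)\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. We work with the modified server from here on, and write $\hat W\in\mathcal W$ for its query sequence.

**Step 2: Splitting the noise.** This step is an infinitesimal form of the bound of relative entropy after Gaussian smoothing by transport cost (Bobkov et al., 2001). We derive what we need directly.

Write $\xi_{i,t}=\zeta'_{i,t}+\zeta_{i,t}$ with independent $\mathcal N(0,I/2)$ summands. For each *fixed* $W=(w_t)\in\mathcal W$, define

$$Y_i^W=\big(m(P_i,\theta-w_t)+\zeta'_{i,t}\big)_{t\le T},$$

$$V_{i,t}^W=\mathbb E[B(P_i,\theta-w_t)\mid Y_i^W],\qquad A_i^W=\mathbb E[P_i\mid Y_i^W],$$

where the conditional expectations are given by Bayes' formula. These are functions of $(P_i,\zeta'_i)$ alone. By (6), $0\preceq V_{i,t}^W\preceq A_i^W\preceq I$.

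The array $\zeta-\zeta'$ is independent of the projections and of $\xi$, so

$$S_i=2\,\mathbb E\Big[\sum_tB_{i,t}\zeta_{i,t}\,\Big|\,Z\Big].$$

Let $\mathcal G$ be generated by $\zeta$ and $Y=(Y_i^{\hat W})_i$. It determines $Z$, because $c_{i,t}=Y_{i,t}+\zeta_{i,t}$. Given the projections, the density of $(Y,\zeta)$ is proportional to

$$\prod_{i,t}\exp\big(-\|\zeta_{i,t}\|^2-\|Y_{i,t}-m(P_i,\theta-\hat w_t)\|^2\big),$$

where $\hat w_t$ is a function of earlier coordinates of $(Y,\zeta)$. The posterior of $P_i$ given $\mathcal G$ is thus the fixed-query posterior evaluated at $W=\hat W$. In particular, $\mathbb E[B_{i,t}\mid\mathcal G]=V_{i,t}^{\hat W}$. Jensen's inequality and (7) give

$$\mathcal J(\theta)\le4\,\mathbb E\max_{W\in\mathcal W}\Phi^W,\qquad\Phi^W=\sum_i\Big\|\sum_tV_{i,t}^W\zeta_{i,t}\Big\|^2.\tag{9}$$

**Step 3: Uniformity over queries.** Let $\omega=\max_W\mathbb E\|A_i^W\|_F^2$. Lemma A.2 with $s=1/2$ gives

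$$\omega\lesssim\frac{k^2}d+\min\Big\{\frac{\rho^2}{d^2},\frac\rho d,k\Big\}=\frac{k^2}d\,\Gamma_{\rm bc}.$$

For fixed $W$, the summands of $\Phi^W$ are independent. Given $(P_i,\zeta'_i)$, the vector $\sum_tV_{i,t}^W\zeta_{i,t}$ is a centered Gaussian. Its covariance has operator norm at most $T/2$ and trace at most $\frac T2\|A_i^W\|_F^2$. By (3) and $\|A_i^W\|_F^2\le k$,

$$\mathbb E\exp\Big(\frac1{2kT}\Big\|\sum_tV_{i,t}^W\zeta_{i,t}\Big\|^2\Big)\le\mathbb E\exp\Big(\frac{\|A_i^W\|_F^2}{2k}\Big)\le1+\frac\omega k.$$

Hence $\mathbb Ee^{\Phi^W/(2kT)}\le e^{M\omega/k}$ for every $W$. Summing over $\mathcal W$ and applying Jensen's inequality gives $\mathbb E\max_W\Phi^W\le2T(M\omega+k\log|\mathcal W|)$. With (8) and (9),

$$\mathcal J(\theta)\le8T\big(M\omega+k\log|\mathcal W|\big)\lesssim MT\,\frac{k^2}d\,\Gamma_{\rm bc}.$$

This establishes (5) for all three types of server. $\blacksquare$
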